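# Boundary Perturbation Enables Model Extraction in Contextual Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predict-then-optimize system computes a cost vector from a context and publishes only a decision. Elmachtoub, Lin and Liu (2026) protect its linear prediction model by perturbing decisions near decision boundaries. They prove a lower bound on the extraction error of attackers that treat the responses as optimal, and they leave open attackers that model the defense. We show that against such attackers the best possible lower bound is zero. On every polytope of dimension $n\ge3$, for every perturbation radius below an explicit threshold and every outcome of the defense's randomness, the responses determine the model up to scaling. After a start-up phase, $O(nd\log(1/\delta))$ queries recover a model with $d$ features to accuracy $\delta$, as $\delta\to0$. This holds even on the hypercube, where the undefended model cannot be recovered. There, switching the defense on lowers the attacker's error from a constant to arbitrarily close to zero. Examples show that the conditions on the dimension and the radius, and the start-up cost, cannot be removed.

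## 1 Introduction

In contextual linear optimization, a decision-maker predicts a cost vector $Px$ from a context $x$ and minimizes that cost over a polytope. An attacker who submits contexts and observes decisions may try to reconstruct $P$. Elmachtoub, Lin and Liu (2026), cited below as ELL, show that this is possible when the facet normals satisfy a linear dependence condition, and impossible on the hypercube.

ELL also propose a defense. When the predicted cost is within angle $\epsilon$ of the normal cones of neighboring vertices, the system returns a random member of the resulting candidate set and caches its choice. Their Theorem 4.2 bounds from below the error of an attacker whose model makes the defended responses optimal. Their conclusion lists attackers that model the defense as future work. Two questions arise: (i) how much of the lower bound survives against such an attacker, and (ii) is the defended system at least as safe as the undefended one?

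The secret cache looks like a real obstacle. It moves each boundary in an unknown direction, and repeating a query does not average the move away. However, a boundary moved by a fixed *angle* is no longer flat. It is a piece of a circular cone, whose equation in context space contains the matrix $P^\top P$. A flat boundary reveals one linear combination of the rows of $P$, up to scale. A curved boundary also reveals the relative scales of the rows and the direction in which it was moved.

**Contributions.**

- We prove that the defended responses identify $P$ on every polytope with $n\ge3$, for every cache and every radius below an explicit threshold (Theorem 3.5). The threshold covers the radius in ELL's query-budget experiment. In the same range, no attacker satisfies the fitting hypothesis of their expected-error bound if the test distribution has full support. For a random cache on 0/1 packing polytopes, the threshold improves to an absolute constant (Theorem 3.7).
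- We give an attack whose query count is logarithmic in the inverse error (Theorem 3.8). It runs in polynomial time when the radius is below an inverse polynomial in the problem parameters. On the hypercube it achieves an error that no attacker can achieve without the defense (Corollary 3.9).
- We show that the defense does give positive security when $n=2$. On the hypercube, our threshold for arbitrary caches is tight up to a constant, and the start-up cost can be exponential (Section 4).

**Related work.** Perturbing labels near a boundary was proposed for classifiers by Zheng et al. (2019). General limits on defenses are studied by Chandrasekaran et al. (2020), Wang et al. (2025) and Ghazi et al. (2027). The last work shows that a server's behavior can be copied up to an error proportional to the server's own error. Such a guarantee leaves an error floor and does not recover parameters that have no effect on the undefended behavior. Gaikwad (2026) shows that abstaining near the boundary of a binary classifier can speed up extraction. In our setting the defense changes which parameters are identifiable at all.

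Several of our tools come from elsewhere. Locating boundaries and their normals by bisection is standard (Lowd and Meek, 2005; Tramèr et al., 2016; Carlini et al., 2024). For $n=3$, recovering a Euclidean metric from three circular cones is the principle behind calibrating a camera from images of three spheres (Agrawal and Davis, 2003; Ying and Zha, 2006). Our polynomial start-up phase is a perceptron in matrix space, in the spirit of Bei et al. (2015) and Bärmann et al. (2017).

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_n$ for the $n$th singular value, and $A^+$ for the pseudoinverse. A polytope $S$ has vertex set $V$, diameter $L$ and minimum width $\theta L$. The normal cone of $w\in V$ is $C_w=\{c:c^\top(v-w)\ge0\ \forall v\in S\}$. An *edge direction* is a unit vector parallel to an edge.

## 2 Model Formulation

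We use the model of ELL. The polytope $S\subset\mathbb R^n$ is full-dimensional and public. The prediction matrix $P\in\mathbb R^{n\times d}$ has rank $n<d$. A cost $c$ has an optimal vertex $w^\star(c)$, with ties broken by a rule that depends only on the optimal face.

**Defense.** Fix a radius $\epsilon\in(0,\pi/4)$ and put $s=\sin\epsilon$. For $c\ne0$, Algorithm 3 of ELL forms the candidate set
$$\mathcal W(c)=\{w^\star(c)\}\cup\{w\text{ adjacent to }w^\star(c):\operatorname{dist}(c,C_w)\le s\|c\|\}.$$
The distance condition is equivalent to $\angle(c,C_w)\le\epsilon$. We also set $\mathcal W(0)=\{w^\star(0)\}$.

A *cache* $\chi$ assigns to each nonempty subset of $V$ one of its members. The *random cache* of ELL makes these choices independently and uniformly. The response to a context $x$ is $f(Px)$, where $f(c)=f_{\epsilon,\chi}(c)=\chi(\mathcal W(c))$. Every response $w=f(c)$ satisfies
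$$\operatorname{dist}(c,C_w)\le s\|c\|,\quad\text{and hence}\quad c^\top(w-v)\le s\|c\|\,\|w-v\|\quad\forall v\in S.\tag{1}$$

**Attackers.** The attacker knows the form of the defense, but not $P$, $\chi$ or the exact value of $\epsilon$. It makes adaptive queries and outputs $P^a$. Its loss is $\mathbb E\,\angle(P^ax,Px)$, where $x$ is drawn from a test distribution $Q$. As in ELL, the angle between zero and a nonzero vector is $\pi/2$.

**Definition 2.1.** The pair $(\epsilon,\chi)$ *exposes the model* if the following holds for all rank-$n$ matrices $P,P'$, all $\epsilon'\in(0,\pi/4)$ and all caches $\chi'$. If $f_{\epsilon,\chi}(Px)=f_{\epsilon',\chi'}(P'x)$ for Lebesgue-almost every $x$, then $\epsilon'=\epsilon$ and $P'=\gamma P$ for some $\gamma>0$.

## 3 Model Extraction Under the Defense

Proofs are in Appendix B.

### 3.1 Identification from defended decisions

Consider an edge $[u,v]$ with direction $e=(v-u)/\|v-u\|$. Let $Z_e$ be the set of unit vectors pointing away from $u$ or $v$ along the other edges at these vertices. Define the margin $m_e(c)=\min_{z\in Z_e}z^\top c$.

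**Definition 3.1.** A *$(\rho,\alpha)$-frame*, with $\rho,\alpha\in(0,1]$, consists of $n$ edges with linearly independent directions $e_1,\dots,e_n$ and unit costs $c_i\perp e_i$, such that $m_{e_i}(c_i)\ge\rho$ and $\sin\angle(z,e_i)\ge\alpha$ for all $z\in Z_{e_i}$. We write $E$ for the matrix with rows $e_i^\top$.

Call $S$ a *packing polytope* if $S\subseteq[0,1]^n$ and $S$ contains $0$ and the standard basis vectors.

**Lemma 3.2.** *Every polytope with $n\ge2$ has a frame, and one may always take $\alpha=\rho$. Packing polytopes admit $\rho=(2(n-1))^{-1/2}$, and 0/1 polytopes admit $\rho=2/(n+1)$. The hypercube admits $\rho=(n-1)^{-1/2}$ with $\alpha=1$.*

**Assumption 3.3.** We have $n\ge3$ and $0<\epsilon\le\rho\alpha/20$ for some $(\rho,\alpha)$-frame.

For a packing polytope, $\epsilon\le1/(40(n-1))$ suffices. ELL's query-budget experiment uses a fractional knapsack packing polytope with $n=5$ and $\epsilon=0.0015$, which is below $1/160$.

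The next lemma describes the curvature that the defense introduces.

**Lemma 3.4.** *For each edge $[u,v]$ and each cache, there is $\tau\in\{s,-s\}$ with the following property. On the open convex cone $K_e=\{c:m_e(c)>s\|c\|\}$,*
$$f(c)=u\ \text{ if }e^\top c>\tau\|c\|,\qquad f(c)=v\ \text{ if }e^\top c<\tau\|c\|.$$

In context space, this boundary lies on the quadric $x^\top H_ex=0$, where
$$H_e=P^\top(ee^\top-s^2I)P.\tag{2}$$
All these quadrics share the term $P^\top P$, and three of them suffice to isolate it.

**Theorem 3.5.** *Under Assumption 3.3, $(\epsilon,\chi)$ exposes the model for every cache $\chi$.*

The identification theorem of ELL for the undefended system needs a condition on the facet normals. Theorem 3.5 needs no such condition, and no bound on the conditioning of $P$. Curvature also prevents any linear model from fitting the responses.

**Corollary 3.6.** *Suppose Assumption 3.3 holds and $Q$ has support $\mathbb R^d$. For every cache, there is no nonzero $P^a$ such that $f(Px)$ is optimal for the cost $P^ax$ for $Q$-almost every $x$.*

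For such $Q$, the hypothesis of the expected-error bound in ELL's Theorem 4.2 is therefore never met. Next we show that the random cache also fails at radii that do not shrink with the dimension.

**Theorem 3.7.** *Let $S$ be a packing polytope with 0/1 vertices, let $n\ge4$, and let $0<\epsilon\le1/100$. For the random cache, $(\epsilon,\chi)$ exposes the model with probability at least $1-2n^2\exp(-(n-3)/2)$.*

This class includes the hypercube and the cardinality-constrained, matching and stable set polytopes.

### 3.2 Attack algorithm

Responses do not change when $P$ is scaled by a positive number, so we normalize $\|P\|=1$. The attacker is given a frame and bounds $\sigma_n(P)\ge1/\kappa$ and $\epsilon\ge\epsilon_0>0$.

**Algorithm 1.**

1. For each frame edge, find two contexts on opposite sides of the boundary in Lemma 3.4.
2. Bisect small translates of the segment between them to obtain boundary points and normals.
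3. Fit the quadrics (2) for three frame edges, and extract a multiple of $P^\top P$.
4. Use this matrix to recover all the vectors $P^\top e_i$ on a common scale.
5. Solve for $P$, and return the result normalized in Frobenius norm.

Appendix A specifies these steps. For $\delta\in(0,1/2)$, put $\Lambda=d\kappa/(\delta\,\epsilon_0\,\theta\,\sigma_n(E))$.

**Theorem 3.8.** *Under Assumption 3.3, for every cache, Algorithm 1 makes $N_0+O(nd\log\Lambda)$ queries. With probability at least $1-\delta$, it returns $P^a$ with*
$$\big\|P^a-P/\|P\|_F\big\|_F\le\delta.$$
*The start-up cost $N_0$ is finite and independent of $\delta$. If in addition*
$$\epsilon\le\zeta:=\frac{\rho\alpha\theta^2}{2^{12}\kappa^4\sqrt d},$$
*then $N_0=O(n^2d/\zeta^2)$, and the attack takes time polynomial in $d$, $1/\zeta$ and $\log\Lambda$ in real arithmetic.*

For packing polytopes we have $E=I$ and $\theta\ge1/n$, so $1/\zeta$ is polynomial in $d$ and $\kappa$. The polynomial-time attack never enumerates vertices.

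For a fixed polytope, the rate $d\log(1/\delta)$ cannot be improved even without the defense. For $\kappa>1$, the normalized models contain $\Omega(\delta^{-(nd-1)})$ points at mutual distance more than $2\delta$ as $\delta\to0$, whereas $N$ queries have at most $|V|^N$ response sequences.

By bounded convergence, the loss of Algorithm 1 tends to zero with $\delta$ whenever $Q(\ker P)=0$. Hence no positive lower bound on the loss holds for all attackers, which answers question (i). The next result answers question (ii).

**Corollary 3.9.** *Let $S=[0,1]^n$ with $n\ge4$ even, and let $Q$ be uniform on $\{\pm1\}^d$. There are two matrices of condition number $2$ with the following properties.*

1. *Without the defense, every attacker has loss at least $\frac12\arccos\frac45>0.32$ on one of them, however many queries it makes.*
2. *With the defense, for any $0<\epsilon\le1/(20\sqrt{n-1})$ and any cache, Algorithm 1 achieves arbitrarily small loss on both.*

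## 4 When the Defense Resists Extraction

In the plane a displaced boundary is still a ray, and the defense gives some security against every attacker.

**Proposition 4.1.** *Let $S$ be a polygon with $k$ vertices whose normal cones have opening angles greater than $2\epsilon$. Let $P=R_\varphi P_0$, where $P_0$ is fixed and $R_\varphi$ is a uniformly random rotation, and let $Q(\ker P_0)=0$. Under the random cache, every attacker that makes finitely many queries has expected loss at least $2^{1-k}\epsilon$.*

On the hypercube, Theorem 3.5 applies up to radius $1/(20\sqrt{n-1})$. This is the correct order.

**Proposition 4.2.** *Let $S=[0,1]^n$ and $\sin\epsilon\ge1/\sqrt{n-1}$. Then there is a cache $\chi$ for which $(\epsilon,\chi)$ does not expose the model.*

Finally, a start-up phase that is polynomial for all caches requires a radius that decreases with $\kappa$.

**Proposition 4.3.** *Let $S=[0,1]^n$, $\kappa\ge100$ and $\sin\epsilon\ge3/(\kappa\sqrt n)$. Suppose an attack recovers $P/\|P\|_F$ to Frobenius error $1/8$ with probability at least $1/2$, for every cache and every $P$ of condition number at most $\kappa$. Then it makes $\exp(\Omega(n))$ queries in the worst case.*

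This range includes radii that satisfy Assumption 3.3.

## 5 Conclusion

In dimension at least three, small angular perturbations make the prediction model identifiable on every polytope, including polytopes on which it was hidden before. ELL's conditional lower bound therefore cannot be extended to all attackers. This does not contradict their experiments, which concern particular attacks and query budgets.

Our results are theoretical and assume unrestricted real-valued queries. For $\epsilon>\zeta$, our bound on $N_0$ comes from compactness and is not explicit. Proposition 4.3 uses a specially chosen cache, so it remains open whether the random cache allows a polynomial start-up phase throughout Assumption 3.3.

# Supplementary Material

## A Additional Technical Material

### A.1 Geometry of the defended responses

For a face $F$ of $S$, let $\Pi_F$ be the orthogonal projection onto $\operatorname{span}(F-F)$.

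**Lemma A.1.** *Suppose that $z^\top c\ne0$ for every edge direction $z$, and that $c^\top(\Pi_F-s^2I)c\ne0$ for every face with $1\le\dim F\le n-1$. Then $f_{\epsilon,\chi}(c)$ is locally constant in $(c,\epsilon)$.*

*Proof.* The optimizer at $c$ is unique. The nearest point to $c$ in $C_w$ lies in the relative interior of a face of $C_w$. That face is the normal cone of a face $F$ of $S$, so $\operatorname{dist}(c,C_w)=\|\Pi_Fc\|$. This differs from $s\|c\|$, by hypothesis if $1\le\dim F\le n-1$, and because $0<s<1$ otherwise. All comparisons that define $\mathcal W(c)$ are therefore strict. ∎

Call a unit vector $e$ *visible* if there are $\tau\in\{\pm s\}$ and $c_0\ne0$ with $e^\top c_0=\tau\|c_0\|$ such that, near $c_0$, the response is one vertex on $\{e^\top c>\tau\|c\|\}$ and a different vertex on $\{e^\top c<\tau\|c\|\}$. A *patch* is a nonempty relatively open part of the separating surface near $c_0$, or its preimage under $P$.

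A patch is a smooth hypersurface, since $e-\tau c/\|c\|\ne0$. For $n\ge3$, the form $x^\top H_ex$ has rank at least three and is therefore irreducible. Coprime polynomials cannot both vanish on a smooth hypersurface. This gives the following fact, which holds in cost space as well.

(∗) *Every polynomial that vanishes on a patch is divisible by $x^\top H_ex$. In particular, no nonzero linear form vanishes on a patch.*

**Lemma A.2.** *Suppose three linearly independent vectors are visible for $f=f_{\epsilon,\chi}$. Let $f'=f_{\epsilon',\chi'}$, let $P'$ have rank $n$, and suppose $f(Px)=f'(P'x)$ almost everywhere. Then $\epsilon'=\epsilon$ and $P'=\gamma BP$, with $\gamma>0$ and $B$ orthogonal. Moreover, $B$ maps every visible vector to an edge direction.*

*Proof.* Put $s'=\sin\epsilon'$ and let $e$ be visible. The map $x\mapsto f'(P'x)$ is not locally constant at any point of the patch. So the product of the forms in Lemma A.1 for $\epsilon'$, composed with $P'$, vanishes there. By (∗),
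$$H_e=\lambda P'^\top(\Pi_F-s'^2I)P'$$
for some face $F$ and some $\lambda\ne0$. The middle matrices here and in (2) are invertible. Hence $\ker P'=\ker P$, and $P'=BP$ with $B$ invertible.

The matrix $ee^\top-s^2I$ has one positive and $n-1\ge2$ negative eigenvalues. By Sylvester's law of inertia, $F$ is an edge or a facet, and
$$ee^\top-s^2I=\mu B^\top(bb^\top-tI)B,\qquad\mu>0.\tag{3}$$
For an edge, $b$ is its direction and $t=s'^2$. For a facet, $b$ is its unit normal and $t=1-s'^2$. Rearranging gives
$$B^\top B=\beta I+D,\qquad \beta=\frac{s^2}{\mu t},\qquad D=\frac{B^\top bb^\top B}{t}-\frac{ee^\top}{\mu t}.$$

The matrix $D$ has at most one positive and at most one negative eigenvalue. Since $n\ge3$, the number $\beta$ is the second largest eigenvalue of $B^\top B$. So $D$ does not depend on the choice of $e$. If $D\ne0$, its range has dimension at most two and contains $e$. This cannot hold for three independent vectors $e$, so $D=0$.

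After rescaling, $B$ is orthogonal. Comparing eigenvalues and eigenvectors in (3) gives $t=s^2$ and $Be=\pm b$. Since $s^2<1/2<1-s'^2$, the face $F$ is an edge and $s'=s$. ∎

The next lemma certifies that a cost has a large margin.

**Lemma A.3.** *Let $[u,v]$ be a frame edge with direction $e$. Let $Y=-Y\subset\mathbb R^n$ be such that every two-dimensional subspace contains a unit vector $\xi$ with $\sup_{y\in Y}\xi^\top y\ge r$. Suppose every point of $c+Y$ is within distance $\eta$ of both $C_u$ and $C_v$. Then*
$$|e^\top c|\le\eta,\qquad |e^\top y|\le\eta\quad(y\in Y),\qquad m_e(c)\ge\alpha r-2\eta.$$

*Proof.* The form $e^\top(\cdot)$ is nonnegative on $C_u$ and nonpositive on $C_v$. So $|e^\top(c\pm y)|\le\eta$, which gives the first two claims.

Each $z\in Z_e$ is nonnegative on $C_u$ or on $C_v$. So $z^\top(c\pm y)\ge-\eta$, that is, $|z^\top y|\le z^\top c+\eta$. Choose $\xi=\beta_1e+\beta_2z$ as in the hypothesis. Since $\sin\angle(z,e)\ge\alpha$, both $|\beta_1|$ and $|\beta_2|$ are at most $1/\alpha$. Hence $r\le(z^\top c+2\eta)/\alpha$. ∎

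### A.2 The start-up phase

A *bracket with slack $\omega$* for a frame edge is a pair of contexts $x^+,x^-$ of norm at most one such that
$$m_e(Px^\pm)-s\|Px^\pm\|\ge\omega,\qquad \pm e^\top Px^\pm-s\|Px^\pm\|\ge\omega.\tag{4}$$

**Lemma A.4.** *Under Assumption 3.3, a fixed finite set of queries yields brackets with slack $\rho/(8\kappa)$ for all frame edges. The set depends only on $S$, the frame, $d$, $\kappa$ and $\epsilon_0$.*

*Proof.* The triples $(P,\epsilon,\chi)$ with $\|P\|=1$, $\sigma_n(P)\ge1/\kappa$ and $\epsilon_0\le\epsilon\le\rho\alpha/20$ form a compact set. So do the pairs of such triples with $\|P-P'\|\ge\rho/(16\kappa)$.

By Theorem 3.5, the two triples in such a pair respond differently on a set of positive measure. By Lemma A.1, some context in this set also distinguishes all nearby pairs. A finite subcover gives finitely many queries that distinguish every such pair. Any triple consistent with the answers therefore has a matrix $\hat P$ with $\|\hat P-P\|<\rho/(16\kappa)$.

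Put $x^\pm=\hat P^+(c_i\pm\frac\rho2e_i)$. Then $\|x^\pm\|\le2\kappa$, and $Px^\pm$ is within $\rho/8$ of $c_i\pm\frac\rho2e_i$. Also $s\|Px^\pm\|\le2s\le\rho/8$. So the left sides of (4) are at least $\rho/4$. Divide $x^\pm$ by $2\kappa$. ∎

**Lemma A.5.** *If $\epsilon\le\zeta$, brackets with slack $\zeta$ for all frame edges can be found with $O(n^2d/\zeta^2)$ queries, in time polynomial in $d$ and $1/\zeta$.*

*Proof.* Set
$$\lambda=\frac{\theta}{4\kappa},\qquad\mu=\frac{\rho\alpha}{2\kappa\sqrt d},\qquad\eta=\frac{\mu}{16\kappa},\qquad t=\frac{\eta\lambda}2.$$
Then $s\le\zeta=\lambda t/4$.

We maintain a matrix $\hat P$ with $\|\hat P\|\le1$, starting from zero. Each round either stops or finds a *cut*: a matrix $\Phi$ with $\|\Phi\|_F\le1$ and $\langle\Phi,P-\hat P\rangle\ge\zeta$. Given a cut, we replace $\hat P$ by the Frobenius projection of $\hat P+\zeta\Phi$ onto the operator-norm unit ball. This lowers $\|P-\hat P\|_F^2$ by at least $\zeta^2$, so there are at most $n/\zeta^2$ cuts. Each round uses at most $4nd$ queries, as follows.

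*Case 1: $\sigma_n(\hat P)<\lambda$.* Choose orthonormal $y_1,\dots,y_{d-n+1}$ with $\|\hat Py_1\|<\lambda$ and $\hat Py_j=0$ for $j>1$. Their span meets the row space of $P$ nontrivially, so $\sum_j\|Py_j\|\ge1/\kappa$. Let $w_j^\pm$ be the responses to $\pm y_j$, and put
$$\Psi=\frac1L\sum_j(w_j^--w_j^+)y_j^\top.$$
By (1), $\langle\Psi,P\rangle\ge(\theta-2s)\sum_j\|Py_j\|\ge2\lambda$. Also $\langle\Psi,\hat P\rangle\le\lambda$ and $\|\Psi\|_F\le\sqrt d$. Since $\lambda/\sqrt d\ge\zeta$, the matrix $\Psi/\sqrt d$ is a cut.

*Case 2: $\sigma_n(\hat P)\ge\lambda$.* For each frame edge $[u,v]$, with direction $e_i$, choose an orthonormal basis $y_1,\dots,y_{d-1}$ of $(\hat P^\top e_i)^\perp$. For every $j$ and all four choices of signs, query
$$x=\hat P^+(c_i\pm te_i)\pm\tfrac\rho2y_j.$$
These contexts have norm at most $2/\lambda$, so $s\|Px\|\le t/2$.

Let $\hat w=u$ if the first sign is positive, and $\hat w=v$ otherwise. We have $e_i^\top\hat Px=\pm t$ and $m_{e_i}(\hat Px)\ge\rho/2-t\ge t$. So every unit edge vector leaving $\hat w$ has inner product at least $t$ with $\hat Px$.

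Suppose some response $w$ differs from $\hat w$, and put $z=(w-\hat w)/\|w-\hat w\|$. This vector is a nonnegative combination of the unit edge vectors leaving $\hat w$, with coefficients summing to at least one. So $z^\top\hat Px\ge t$. By (1), $z^\top Px\le t/2$. Therefore $\Phi=-zx^\top/\|x\|$ is a cut.

*Stopping.* If all responses equal $\hat w$, we stop. Fix $i$ and put $\bar x=\hat P^+c_i$. By (1), each point $P(\bar x\pm\frac\rho2y_j)$ is within $t/2+t/\lambda\le\eta$ of both $C_u$ and $C_v$.

Every two-dimensional subspace of $\mathbb R^n$ contains a unit $\xi$ with $P^\top\xi\in\operatorname{span}\{y_j\}$. For this $\xi$ we have $\max_j|\xi^\top Py_j|\ge1/(\kappa\sqrt d)$. Lemma A.3, applied to $Y=\{\pm\frac\rho2Py_j\}$, gives
$$m_{e_i}(P\bar x)\ge\mu-2\eta,\qquad|e_i^\top P\bar x|\le\eta,\qquad|e_i^\top Py_j|\le\frac{2\eta}\rho\le\frac1{2\kappa\sqrt d}.$$

Let $b$ be a unit vector orthogonal to all $y_j$. Since $\|P^\top e_i\|\ge1/\kappa$, we get $|e_i^\top Pb|\ge1/(2\kappa)$. The two contexts $x=\bar x\pm\frac\mu2b$ have norm at most $2/\lambda$, so $s\|Px\|\le\eta$. Their margins $m_{e_i}(Px)$ are at least $\mu/2-2\eta\ge6\eta$. Their values $e_i^\top Px$ have opposite signs and magnitude at least $3\eta$.

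After scaling by $\lambda/2$, these contexts form a bracket with slack $\eta\lambda\ge\zeta$. One more query tells which of them is $x^+$. ∎

### A.3 Reconstruction from brackets

**Lemma A.6.** *Let $n\ge3$. Given brackets with slack $\omega\ge\Lambda^{-O(1)}$ for all frame edges, $O(nd\log\Lambda)$ queries recover $P/\|P\|_F$ to Frobenius error $\delta$ with probability at least $1-\delta$. The running time is polynomial in $d$ and $\log\Lambda$.*

*Proof.* Call a number *moderate* if its absolute value lies between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$, with absolute constants in the exponents.

*Step 1: boundary points and normals.* Fix a frame edge. Put $a=x^+-x^-$ and $h(x)=e^\top Px-\tau\|Px\|$, with $\tau$ from Lemma 3.4.

The left sides of (4) are concave and 2-Lipschitz functions of the context. So, for $\|y\|\le\omega/4$, the segment $\{x^-+y+ta:0\le t\le1\}$ has its costs in $K_e$, and these costs have norm at least $\omega/2$. Moreover, $h\le-\omega/2$ at $t=0$ and $h\ge\omega/2$ at $t=1$. Since $h$ is convex or concave, it has a unique zero $x(y)=x^-+y+t(y)a$ on the segment, and $\omega/2\le a^\top\nabla h\le4$ there.

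By Lemma 3.4, bisection finds $t(y)$ to accuracy $\eta$ with $O(\log(1/\eta))$ queries. Implicit differentiation gives the normal
$$\nu(y):=-\nabla t(y)=\frac{\nabla h(x(y))}{a^\top\nabla h(x(y))}$$
and the bound $\|\nabla^2t\|=O(\omega^{-4})$. For $\|y\|\le\omega/8$, forward differences with step $\sqrt\eta\le\omega/8$ therefore find $\nu(y)$ to accuracy $\Lambda^{O(1)}\sqrt\eta$, using $d+1$ bisections. We first describe the reconstruction with exact values.

If $x,x'$ are zeros of $h$ with nonzero costs $c,c'$, direct computation gives
$$\nabla h(x)=P^\top\Big(e-\tau\frac c{\|c\|}\Big),\qquad H_ex=\tau\|c\|\,\nabla h(x),\qquad\nabla h(x)^\top x'=\tau\|c'\|\big(1-\cos\angle(c,c')\big).\tag{5}$$

*Step 2: offsets.* Draw a standard Gaussian $d\times n$ matrix, and rescale it to a matrix $Y=[y_1,\dots,y_n]$ with $\|Y\|_F=\omega/8$. With probability at least $1-\delta$, both of the following hold:

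- $\sigma_n(PY)$ is moderate;
- for every frame edge and every $j$, the distance from $Py_j$ to $\operatorname{span}\{Px(0),Pa\}$ is moderate.

Indeed, for a standard Gaussian vector $g$, the distance from $Pg$ to a fixed proper subspace is below $r$ with probability at most $\kappa r$. Apply this to the spans in the second item, which are proper because $n\ge3$. Apply it also to the span of the other $n-1$ columns, recalling that $\sigma_n$ is at least $n^{-1/2}$ times the least such distance. Markov's inequality controls the rescaling factor, and a union bound proves the claim.

Write $x_0=x(0)$ and $x_{\pm j}=x(\pm y_j)$, with normals $\nu_0$ and $\nu_{\pm j}$. Then $\nu_0^\top x_0=0$ and $\nu_0^\top a=1$. For $k\ne0$, identity (5) shows that $\nu_0^\top x_k$ and $\nu_k^\top x_0$ are moderate and have the sign of $\tau$. In particular, the attacker learns $\varsigma=\operatorname{sign}\tau$.

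*Step 3: one quadric.* By (5), $H_ex_k=\lambda_k\nu_k$, where $\lambda_k$ is moderate and has sign $\varsigma$. Symmetry of $H_e$ gives
$$\frac{\lambda_k}{\lambda_0}=\frac{\nu_0^\top x_k}{\nu_k^\top x_0}\qquad(k\ne0).$$
Let $X$ be the matrix with the $2n+1$ columns $x_k$. The attacker can thus compute $N=H_eX/\lambda_0$.

The vector $x_1+x_{-1}-2x_0$ equals $\beta a$ for a scalar $\beta$. Applying $\nu_0$ gives $\beta=\nu_0^\top x_1+\nu_0^\top x_{-1}$, which is moderate because both terms have the same sign. So $a$, and then every $y_j$, is a combination of the columns of $X$ with coefficients of size at most $\Lambda^{O(1)}$. Hence $\sigma_n(PX)$ is moderate.

Put $C=PX$ and $J=(ee^\top-s^2I)/\lambda_0$. Then $N=P^\top JC$, and $X^\top N=C^\top JC$ has rank $n$ and moderate nonzero singular values. Since $CC^+=I$,
$$N(X^\top N)^+N^\top=P^\top JP=H_e/\lambda_0.$$

*Step 4: the common term.* Perform Step 3 for $e_1,e_2,e_3$. Multiply each result by its sign $\varsigma$, and divide by the geometric mean of its $n$ nonzero singular values. For $H_e$, this mean is
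$$\big(\det(PP^\top)(1-s^2)s^{2(n-1)}\big)^{1/n}=:\gamma^{-2},$$
which is moderate and does not depend on $e$. We thus obtain
$$\bar H_i=p_ip_i^\top-R,\qquad\text{where }p_i=\gamma P^\top e_i\text{ and }R=\gamma^2s^2P^\top P.$$

The range of $\bar H_2-\bar H_3$ is $\operatorname{span}\{p_2,p_3\}$. Let $\Pi$ project onto its orthogonal complement, and put $D=\bar H_1-\bar H_2$. Then $D\Pi D=\|\Pi p_1\|^2p_1p_1^\top$ and $\operatorname{tr}(\Pi D)=\|\Pi p_1\|^2$. Hence
$$R=\frac{D\Pi D}{\operatorname{tr}(\Pi D)}-\bar H_1.$$
The matrix $[p_1,\dots,p_n]$ has least singular value at least $\gamma\sigma_n(E)/\kappa$. So the denominator and both nonzero singular values of $\bar H_2-\bar H_3$ are moderate.

*Step 5: all rows.* For each frame edge $e_i$, use its points $x_0,x_1$ and its normal $\nu_0$. Write $\|x\|_R=\sqrt{x^\top Rx}=\gamma s\|Px\|$ and $g=Rx_0/\|x_0\|_R$. By (5), the vector $p_i-\varsigma g$ is a multiple of $\nu_0$. Also $p_i^\top x_1=\varsigma\|x_1\|_R$, because $h(x_1)=0$. Therefore
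$$p_i=\varsigma\Big(g+\frac{\|x_1\|_R-g^\top x_1}{\nu_0^\top x_1}\,\nu_0\Big).$$
Finally, compute $\gamma P=E^{-1}[p_1,\dots,p_n]^\top$ and normalize it.

*Step 6: accuracy and cost.* The output is obtained from the measured points and normals by a composition of constant depth. Each operation is one of the following:

- a sum, product or trace of matrices of norm at most $\Lambda^{O(1)}$;
- the reciprocal, square root or sign of a moderate number;
- the pseudoinverse, range projection or geometric mean of the nonzero singular values of a matrix whose rank is known and whose nonzero singular values are moderate.

With approximate inputs, we truncate the singular value decomposition to the known rank before each operation of the third kind. By Weyl's inequality and the perturbation bound for pseudoinverses of equal rank, $\|A^+-A'^+\|\le2\|A^+\|\|A'^+\|\|A-A'\|$ (Stewart and Sun, 1990), each operation magnifies errors below $\Lambda^{-O(1)}$ by at most $\Lambda^{O(1)}$.

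So $\eta=\Lambda^{-K}$, for a large absolute constant $K$, gives final error at most $\delta$. The number of bisections is at most $3(2n+1)(d+1)+n(d+2)=O(nd)$. ∎

## B Proofs

**Proof of Lemma 3.2.** The edge directions of a full-dimensional polytope span $\mathbb R^n$. For each edge, a unit cost whose optimal face is exactly that edge has positive margin. So frames exist. Since $c_i\perp e_i$, we have $\sin\angle(z,e_i)\ge z^\top c_i\ge\rho$.

For a packing polytope, let $e_i$ be the standard basis. The edges at $0$ are exactly the segments $[0,e_i]$. Put $c_i=(\mathbf 1-e_i)/\sqrt{n-1}$, so that $c_i^\top e_j=(n-1)^{-1/2}$ for $j\ne i$. On the hypercube, $Z_{e_i}$ consists of these $e_j$, which proves the claim about the hypercube.

In a general packing polytope, a vertex $w\notin\{0,e_i\}$ has $\sum_jw_j\ge1$. Otherwise it would lie strictly between $0$ and $w/\sum_jw_j\in S$. With $m=\sum_{j\ne i}w_j$, it follows that $1-w_i\le m$ and $\|w-e_i\|\le\sqrt2\,m$. Since $c_i^\top(w-e_i)=m/\sqrt{n-1}$, the stated value of $\rho$ follows.

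For a 0/1 polytope, call two vertices a *minimal pair* if the smallest subcube containing them contains no third vertex. By induction on Hamming distance, the differences of minimal pairs span $\mathbb R^n$. Let a minimal pair $u,v$ differ in $k<n$ coordinates. Put $c_j=(1-2u_j)/\sqrt{n-k}$ on their common coordinates, and $c_j=0$ elsewhere.

Any other vertex $w$ differs from $u$ in $m\ge1$ common coordinates. So $c^\top(w-u)=c^\top(w-v)=m/\sqrt{n-k}$, while $\|w-u\|$ and $\|w-v\|$ are at most $\sqrt{m+k}$. Hence $[u,v]$ is an edge, and its margin at $c$ is at least $((k+1)(n-k))^{-1/2}\ge2/(n+1)$. ∎

**Proof of Lemma 3.4.** Let $c\in K_e$, and by symmetry let $e^\top c\ge0$. The cost increases strictly along every direction in $Z_e$. So the optimal face is $\{u\}$, or $[u,v]$ if $e^\top c=0$.

Any other neighbor $w$ of $u$ or $v$ has $C_w\subseteq\{c':z^\top c'\le0\}$ for some $z\in Z_e$. Hence $\operatorname{dist}(c,C_w)>s\|c\|$, and $w$ is not a candidate.

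Next, $\operatorname{dist}(c,C_v)\ge e^\top c$. If $e^\top c\le s\|c\|$, then $c-(e^\top c)e$ has positive margin and is orthogonal to $e$, so it lies in $C_v$. Thus, on $K_e$, the candidate set is $\{u,v\}$ when $|e^\top c|\le s\|c\|$, and otherwise it contains only the optimizer. Take $\tau=s$ if $\chi(\{u,v\})=v$, and $\tau=-s$ otherwise. ∎

**Proof of Theorem 3.5.** Put $T=\tan\epsilon<\rho\alpha/16$. Fix a frame edge $[u,v]$ with direction $e=e_i$. For $y\perp e$ with $\|y\|\le\rho/2$, define
$$c(y)=c_i+y+\frac{\tau}{\cos\epsilon}\|c_i+y\|\,e.$$
Then $e^\top c(y)=\tau\|c(y)\|$ and
$$\|c(y)-c_i-y\|=s\|c(y)\|=T\|c_i+y\|\le\tfrac32T.$$
So $m_e(c(y))\ge\rho/2-\frac32T>s\|c(y)\|$. By Lemma 3.4, the points $c(y)$ lie on a patch separating the responses $u$ and $v$. In particular, all frame directions are visible.

Let $(P',\epsilon',\chi')$ give the same responses almost everywhere, and put $f'=f_{\epsilon',\chi'}$. By Lemma A.2, $\epsilon'=\epsilon$ and $P'=\gamma BP$ with $B$ orthogonal. So $f(c)=f'(Bc)$ almost everywhere. It remains to prove that $B=I$.

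The function $f'$ takes both values $u$ and $v$ arbitrarily near $Bc(y)$. By (1), the point $B(c_i+y)$ is therefore within $3T$ of both $C_u$ and $C_v$. Apply Lemma A.3 with $Y=\{By:y\perp e,\ \|y\|\le\rho/2\}$ and $r=\rho/2$. This gives $m_e(Bc_i)\ge\rho\alpha/2-6T$, and hence
$$m_e(Bc(0))\ge\rho\alpha/2-7T>T=s\|Bc(0)\|.$$

Lemma 3.4 thus applies to $f'$ near $Bc(0)$, with some $\tau'=\pm\tau$. It follows that $e^\top Bc=\tau'\|c\|=(\tau'/\tau)e^\top c$ on a patch around $c(0)$. By (∗), $B^\top e=(\tau'/\tau)e$.

If $\tau'=-\tau$, then $e^\top Bc-\tau'\|c\|=-(e^\top c-\tau\|c\|)$. The two systems would then give opposite responses on both sides of the patch, which is impossible. So $B^\top e_i=e_i$ for every $i$, and $B=I$. ∎

**Proof of Corollary 3.6.** Suppose $P^a$ fits the responses $Q$-almost everywhere. Then it fits them on a dense set. Take the patch for $e_i$ from the preceding proof. At fitted contexts near it, $e_i^\top P^ax\ge0$ on the side with response $u$, and $e_i^\top P^ax\le0$ on the other side. By continuity, $e_i^\top P^ax$ vanishes on the patch. By (∗), $e_i^\top P^a=0$ for every $i$, so $P^a=0$. ∎

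**Proof of Theorem 3.7.** Here $e_1,\dots,e_n$ is the standard basis, and subscripts on $c$ denote coordinates. For $c>0$, the unique optimizer is $0$ and its neighbors are the $e_j$. Moreover $\operatorname{dist}(c,C_{e_j})=c_j$, because $c-c_je_j\in C_{e_j}$ and every point of $C_{e_j}$ has nonpositive $j$th coordinate. For a set $A$ of two or three indices, the candidate set on the nonempty open region
$$\Gamma_A=\{c>0:\ c_j>s\|c\|\text{ for }j\in A,\ \ c_j<s\|c\|\text{ for }j\notin A\}$$
is therefore $W_A=\{0\}\cup\{e_j:j\notin A\}$.

Consider two events.

(a) For all $i\ne j$ and $w\in\{0,e_i\}$, some triple $A$ with $j\in A$ and $i\notin A$ has $\chi(W_A)=w$.

(b) For every $i$, some triple $A\ni i$ has $\chi(W_A)\ne\chi(W_{A\setminus\{i\}})$.

Each of the $2n(n-1)$ requirements in (a) fails with probability
$$\big(1-\tfrac1{n-2}\big)^{\binom{n-2}2}\le\exp(-(n-3)/2).$$
Conditional on the cache values for two-element sets $A$, each of the $n$ requirements in (b) fails with probability at most $2^{-\binom{n-1}2}\le\exp(-(n-3)/2)$. So both events hold with the stated probability. Fix such a cache.

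By (b), every $e_i$ is visible. Given a triple with the same responses, Lemma A.2 shows that $\epsilon'=\epsilon$ and $f(c)=f'(Bc)$ almost everywhere, where $B$ is orthogonal and its columns are edge directions.

Fix $i$, and let $\ell=B^\top e_i$. By (1), $f'(Bc)=e_i$ implies $\ell^\top c\le s\|c\|$, and $f'(Bc)=0$ implies $-\ell^\top c\le s\|c\|$. By (a), for each index $j$ and sign $\varsigma$ with $(j,\varsigma)\ne(i,+)$, there is thus a triple $A=\{j,k,l\}$ with
$$\varsigma\,\ell^\top c\le s\|c\|\quad\text{on the closure of }\Gamma_A.\tag{6}$$
When $j\ne i$, we may take $i\notin A$.

Apply (6) to $c=e_j+2s(e_k+e_l)$. This gives $\varsigma\ell_j\le s\|c\|+2\sqrt2\,s\le4s$. Hence $|\ell_j|\le4s$ for $j\ne i$, and $\ell_i\ge-4s$.

Now fix $j\ne i$ and $\varsigma$, with their triple $A$. Put $y_m=\max(\varsigma\ell_m,0)/4\le s$ for $m\notin A\cup\{i\}$, and $y_m=0$ otherwise. The point $c=e_j+2s(e_k+e_l)+y$ satisfies $1<\|c\|\le1.04$, so it lies in the closure of $\Gamma_A$. Inequality (6) gives
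$$4\|y\|^2\le1.04s+4s+16s^2.$$
Since $s\le1/100$, it follows that
$$\sum_{m\ne i}\max(\varsigma\ell_m,0)^2\le16\|y\|^2+48s^2\le22s.$$

Adding the bounds for both signs yields $1-\ell_i^2\le44s<1/2$. Since $\ell_i\ge-4s$, we conclude that $B_{ii}=\ell_i>1/\sqrt2$. An edge direction of a 0/1 polytope with $k$ nonzero entries has all of them equal to $\pm1/\sqrt k$. So $Be_i=e_i$ for every $i$, and $B=I$. ∎

**Proof of Theorem 3.8.** Find brackets by Lemma A.4, or by Lemma A.5 when $\epsilon\le\zeta$. Since $\rho\alpha\ge20\epsilon_0$, the slack is at least $\Lambda^{-O(1)}$ in both cases. Then apply Lemma A.6. ∎

**Proof of Corollary 3.9.** Let $D_1$ be diagonal, with $n/2$ entries equal to $1$ followed by $n/2$ entries equal to $1/2$. Let $D_2$ have the two halves exchanged, and put $P_k=[D_k\ \ 0]$.

The costs $P_1x$ and $P_2x$ always have the same signs, so the undefended responses coincide. For $x\in\{\pm1\}^d$, the angle between these costs is $\arccos\frac45$. The first claim follows from the triangle inequality. The second follows from Lemma 3.2 and Theorem 3.8. ∎

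**Proof of Proposition 4.1.** The candidate sets are singletons and the $k$ pairs of adjacent vertices. The cache value on a pair rotates the common ray of the two normal cones by $\epsilon$ or by $-\epsilon$. Let $\chi_+$ and $\chi_-$ rotate all rays by $\epsilon$ and by $-\epsilon$, respectively. Each of these outcomes has probability $2^{-k}$.

The systems $(R_{\varphi+\epsilon}P_0,\chi_+)$ and $(R_{\varphi-\epsilon}P_0,\chi_-)$ both answer $x$ with $w^\star(R_\varphi P_0x)$, unless $R_\varphi P_0x$ is a nonzero point on one of the $k$ rays. Fix the attacker's randomness. Over all response sequences it can ask only countably many queries. So, for almost every $\varphi$, it produces the same output on both systems.

The two true costs make an angle of $2\epsilon$ at every $x\notin\ker P_0$, so the two losses sum to at least $2\epsilon$. Averaging over $\varphi$ gives the bound $2^{-k}\cdot2\epsilon$. ∎

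**Proof of Proposition 4.2.** For $c\ne0$, the neighbor of $w^\star(c)$ obtained by flipping coordinate $j$ is a candidate exactly when $|c_j|\le s\|c\|$. Call such a coordinate *small*. If at least two coordinates are small, the candidate set is a star in the hypercube graph whose unique center is $w^\star(c)$. Let $\chi^\circ$ be a cache that returns the center of every such star.

Fewer than $1/s^2\le n-1$ coordinates fail to be small, so at least two are small. Hence $f_{\epsilon,\chi^\circ}=w^\star$. Then $P$ and $DP$ give the same responses for every positive diagonal matrix $D$. ∎

**Proof of Proposition 4.3.** Use the cache $\chi^\circ$. Let $P=[D\ \ 0]$, where $D$ is diagonal with independent entries uniform on $\{1,1/\kappa\}$. The undefended responses do not depend on $D$. Fix the attacker's randomness, and run it against these responses for at most its query budget $N$. This fixes a list of queries and an output.

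Take one query $x$ from the list. Let $I$ index the $\lceil n/2\rceil$ largest of $|x_1|,\dots,|x_n|$, and let $m=\min_{j\in I}|x_j|$. By Hoeffding's inequality, with probability $1-\exp(-\Omega(n))$, at least $n/9$ indices in $I$ have $D_{jj}=1$, and at least two indices outside $I$ have $D_{jj}=1/\kappa$. For the latter indices,
$$|(Px)_j|\le m/\kappa\le s\,m\sqrt n/3\le s\|Px\|.$$
So the defended response equals the undefended one. Except with probability $N\exp(-\Omega(n))$, the attacker therefore produces the fixed output.

With probability $1-\exp(-\Omega(n))$, we have $\sqrt n/3\le\|P\|_F\le\sqrt n$. The $j$th diagonal entry of $P/\|P\|_F$ is then at least $1/\sqrt n$ if $D_{jj}=1$, and at most $1/(2\sqrt n)$ otherwise. If an output has error at most $1/8$, thresholding its diagonal at $3/(4\sqrt n)$ recovers all but at most $n/4$ entries of $D$. A fixed guess does this with probability $\exp(-\Omega(n))$.

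The success probability is thus at most $(N+2)\exp(-\Omega(n))$, which forces $N=\exp(\Omega(n))$. ∎
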